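# Computable PAC Bounds for Fair Multi-Task Federated Learning with Unknown Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge caches for wireless virtual reality (VR) must be learned from few requests per base station (BS), so the BSs borrow one another's data. Tharakan and Fischione gave a probably approximately correct (PAC) bound for the resulting fair multi-task loss. Their bound contains the true discrepancies between BSs, which are unknown. Substituting estimates costs the local learning rate $r$ and cancels the gain from collaboration. We remove the unknown discrepancies while retaining a gain. For every bounded loss that is linear in $F$ features, as the tile caching loss is, we give a bound that is computed from the data alone and holds for all caching strategies. When the discrepancy term equals $v$, the new bound is of order $v+v^{1/3}r^{2/3}$, plus sampling terms that can be polynomially smaller than $r$. We prove that the exponent $1/3$ cannot be increased. In balanced networks the sampling terms are optimal up to constants, for both the average and the worst-case objective.

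## I. Introduction

Wireless VR relies on caching the tiles in each user's field of view at the network edge. Demand differs across BSs, and each BS sees few requests. The decentralized multi-task fair federated learning (DMTFL) method of [1] therefore trains one strategy per BS on a weighted mixture of all samples. Its main theorem bounds the true loss by the empirical loss, a Rademacher complexity, covering terms and a weighted sum of discrepancies. It belongs to the line of agnostic federated learning [2] and its multi-task version [3].

Such a bound cannot be evaluated, because the discrepancies depend on the unknown distributions. The usual remedy is to estimate them [1], [4], [5]. As observed in [6], the estimation error is then comparable to the error of learning alone. Oracle inequalities for learned weights are available through validation [6] and, for losses in a Hilbert ball, through mean aggregation [7], [8]. Their right-hand sides still contain unknown distances.

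The closest results concern confidence sets and tolerant testing. A Euclidean distance can be certified below the estimation rate [9], [10]. For total variation [11] and for the Gaussian $\ell_1$ norm [12], a distance $v$ can be certified at about the geometric mean of $v$ and the estimation rate, down to the testing rate. The work in [12] also treats other $\ell_p$ norms. These methods use the explicit form of the norm, whereas a discrepancy is an arbitrary seminorm determined by the admissible strategies.

This paper gives a computable PAC bound for every such seminorm in finite dimension (Theorem 1). It allows unequal sample sizes, any fairness set and data-dependent weights, and it assumes no similarity between BSs. The general price of certification is a cube root, and Theorem 2 shows that this exponent is exact. In particular, the geometric-mean law of [11], [12] fails for general strategy sets. To our knowledge, both the upper and the lower bound are new.

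## II. System Model and Problem Formulation

There are $B$ BSs. BS $b$ observes independent requests $z\sim\mathcal D_b$, independently of the other BSs. It uses $m_b$ requests for training and holds out $3n_b$ for an audit. A proportional split makes $n_b$ and $m_b$ comparable.

A strategy $\phi$ incurs a loss $\ell(\phi,z)\in[0,H]$. We assume that the functions $\ell(\phi,\cdot)$ span a space of dimension at most $F$. The caching loss in [1, Eq. (1)] is linear in a vector of $F$ tiles and so has this form. The set of admissible strategies is arbitrary.

We may identify requests and strategies with vectors in $\mathbb R^F$ such that
$$\ell(\phi,z)=\langle\phi,z\rangle,\qquad |z|^2\le F,\qquad |\phi|\le H, \tag{1}$$
where $|\cdot|$ is the Euclidean norm. To see this, choose a basis among the losses and use its values as features. By the Kiefer–Wolfowitz theorem [13], the closure of the feature set carries a probability measure whose second moment matrix $M$ is invertible and satisfies $z^\top M^{-1}z\le F$ on that set. In coordinates where $M=I$, the number $|\phi|^2$ is the mean of $\langle\phi,z\rangle^2$ under this measure, and so is at most $H^2$.

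Let $\mu_b$ and $\hat\mu_b$ be the true and training means at BS $b$. For strategies $\Phi=(\phi_1,\dots,\phi_B)$, fairness weights $w\in\Lambda\subseteq\Delta_B$ and collaboration weights $\alpha_b\in\Delta_B$, put
$$\theta_{\Phi,w}=\sum_b w_b\langle\phi_b,\mu_b\rangle,\qquad \hat\theta_{\Phi,w,\alpha}=\sum_b w_b\langle\phi_b,c_b\rangle,\qquad c_b=\sum_i\alpha_{b,i}\hat\mu_i .$$
The indices follow the decomposition used in the proof of [1, Theorem 1]. That theorem has the form
$$\theta_{\Phi,w}\le\hat\theta_{\Phi,w,\alpha}+2\mathcal R_\Lambda+(\text{concentration and covering terms})+\sum_{b,i}w_b\alpha_{b,i}v_{b,i}, \tag{2}$$
where $\mathcal R_\Lambda$ is a weighted Rademacher complexity and the $v_{b,i}$ are the true discrepancies. (The printed concentration term has $m_b^{-2}$ under the root, where bounded differences give $m_b^{-1}$. Our proofs do not use it.)

Our goal is to replace everything after $\hat\theta_{\Phi,w,\alpha}$ in (2) by a small observable number. Ordinary validation does this for one strategy or a short list. We require it for all $\Phi$ and in both directions, so that near-optimality of a learned strategy can also be certified.

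## III. Certified DMTFL Algorithm

The main result uses three notions: (i) discrepancy, (ii) certificate, and (iii) local rate.

**Definition 1 (Discrepancy).** Let $\|x\|=\sup_\phi|\langle\phi,x\rangle|$ and $v_{b,i}=\|\mu_b-\mu_i\|$. The discrepancy term and the true uniform gap are
$$v=\sum_{b,i}w_b\alpha_{b,i}v_{b,i},\qquad \rho=\sum_bw_b\|\mu_b-c_b\| .$$

**Definition 2 (Certificate).** A certificate is a function $U(\Phi,w)$, computed from the data and possibly randomized, with the following property. For every choice of $\mathcal D_1,\dots,\mathcal D_B$, with probability at least $1-\delta$, we have $\theta_{\Phi,w}\le U(\Phi,w)$ for all $\Phi$ and all $w\in\Lambda$. Its *slack* is $\sup_{\Phi,\,w\in\Lambda}\{U(\Phi,w)-\theta_{\Phi,w}\}$.

**Definition 3 (Local rate).** Let $\kappa=\log(4BF/\delta)$, $\tau_b=\max\{1,16F\kappa/n_b\}$ and $\sigma_b=2H\sqrt{\tau_b/n_b}$. For $w\in\Delta_B$, put
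$$s=\sum_bw_b\sigma_b,\qquad a_b=\frac{w_b\sigma_b}{s},\qquad r=\sqrt F\,s .$$

If every $n_b\ge16F\kappa$, then $r=2H\sum_bw_b\sqrt{F/n_b}$. This is the worst-case rate of learning without collaboration. The quantities $v,\rho,s,a,r$ depend on $w$, and we write $a_{\max}=\max_b a_b$.

### A. Theoretical Guarantees & Proposed Algorithm

Fix $\delta\in(0,1)$ and a finite set $\mathcal V\subset\Delta_B$. Let $\beta=\log(16|\mathcal V|/\delta)$ and
$$\mathcal P=r\left[\Big(\frac{\beta|a|^2}{F}\Big)^{1/4}+\Big(\frac{\beta a_{\max}}{F}\Big)^{1/2}\right].$$
The training noise is measured by
$$\mathcal E^2=H^2\sum_bw_b\frac{s}{\sigma_b}|e_b|^2,\qquad e_b=\sum_i\alpha_{b,i}(\mu_i-\hat\mu_i). \tag{3}$$

**Theorem 1 (Computable PAC bound).** *Suppose $n_b\ge16\kappa$ for all $b$, and let $\alpha$ be any function of the training data. Algorithm 1 computes numbers $\hat\Gamma(w)$ from the data alone. With probability at least $1-\delta$, for all $w\in\mathcal V$ and all $\Phi$,*
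$$|\theta_{\Phi,w}-\hat\theta_{\Phi,w,\alpha}|\le\rho\le\hat\Gamma(w), \tag{4}$$
*and*
$$\hat\Gamma(w)\le192\Big[\min\big\{v+v^{1/3}r^{2/3}+\mathcal E,\ \ \rho+\rho^{1/3}r^{2/3}\big\}+\mathcal P\Big]. \tag{5}$$
*If $\alpha$ is fixed in advance, then $\mathbb E\,\mathcal E^2\le H^2F\sum_bw_b\frac{s}{\sigma_b}\sum_i\alpha_{b,i}^2/m_i$.*

*Proof:* See Appendix A. ∎

Thus $\hat\theta+\hat\Gamma$ is a certificate on $\mathcal V$ with slack at most $2\max_w\hat\Gamma(w)$. If $\beta=o(F)$, then (5) gives $\hat\Gamma=o(r)$ whenever $\rho=o(r)$. In other words, whenever collaboration improves on the order of the local rate, the data can prove that it does.

**Remark 1.** Since $\rho$ is linear in $w$, (4) extends to the convex hull of $\mathcal V$ by taking convex combinations. For $\Lambda=\Delta_B$, the $B$ vertices suffice and no cover is needed. For a general $\Lambda$, one may take an $\ell_1$ $\epsilon$-cover as $\mathcal V$ and add $H\epsilon$. One may also take the minimum of $\hat\Gamma$ and any other valid bound, adding the failure probabilities.

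**Remark 2.** The theorem allows far fewer requests than tiles. Take identical BSs, uniform $w$ and $\alpha$, fixed $\delta$ and $m_b=n_b=\lceil16\kappa\rceil$. Then $\tau_b\le F$, and (5) is $O(H(F^3/B)^{1/4})$ in probability. This tends to zero for $B\gg F^3$, with only $O(\log(BF))$ requests per BS.

We now describe the audit. For a given $w$, BSs with $w_b=0$ are ignored. Let $\hat\Sigma_b$ be the average of $zz^\top$ over the first $n_b$ audit requests, and set
$$S_b=2(\hat\Sigma_b+\tau_bI),\qquad K_b=\frac{w_b}{s\sqrt{n_b}}\,\overline{\mathrm{conv}}\{\pm S_b^{1/2}\phi\},\qquad \bar c_b=\sqrt{n_b}\,S_b^{-1/2}c_b .$$
For $t>0$ and $y=(y_b)$ with blocks in $\mathbb R^F$, define
$$G_t(y)=\sum_b\max_{u\in\lambda K_b}\Big\{\langle u,y_b\rangle-\frac{|u|^2}{2a_b}\Big\},\qquad \lambda=t+\frac Ft. \tag{6}$$
This is a Moreau envelope of the discrepancy seminorm. Its Gaussian mean is an offset complexity in the sense of [14]. With $g$ a standard Gaussian vector, let
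$$A_t=\{x:\ G_t(x-\bar c)\ge\mathbb EG_t(g)+t^2/16\}.$$
Finally, given points $\xi_1,\dots,\xi_N$ and a function $f$, write $\bar f(x)=\mathbb Ef(x+g)$ and
$$\mathcal Tf=\Big[\prod_{j=1}^N(1+\partial_{\xi_j})\bar f\Big](0), \tag{7}$$
where $\partial_\xi$ is the derivative along $\xi$. This is a form of the unbiased estimator that is standard under Poisson sampling [15].

> **Algorithm 1: Audit**
>
> 1. Each BS $b$ computes $S_b$ and draws $N_b\sim\mathrm{Poisson}(n_b)$. If some $N_b>2n_b$, return $\hat\Gamma\equiv H$.
> 2. Each BS maps its next $N_b$ audit requests to the points $n_b^{-1/2}S_b^{-1/2}z$, placed in block $b$. All these points together define $\mathcal T$.
> 3. For each $w\in\mathcal V$, set $t_j=2^j\cdot23\,\mathcal P/s$. For each $j\ge0$ with $st_j\le H$, flag $j$ if $\mathcal T\mathbf 1_{A_{t_j}}\ge1/2$.
> 4. Return $\hat\Gamma(w)=2st_j$ for the largest flagged $j$, or $st_0$ if no index is flagged.

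DMTFL chooses $\alpha$ by minimizing its bound with estimated discrepancies. Auditing pairs of BSs gives a version of this step with a valid guarantee.

**Corollary 1 (Learned weights).** *Suppose $n_b\ge16F\log(8B^2F/\delta)$ for all $b$. Put $\beta'=\log(32B^2/\delta)$ and $r_{b,i}=2H\sqrt{F/\min(n_b,n_i)}$. One can compute numbers $\bar v_{b,i}$ from the audit data, with $\bar v_{b,b}=0$, such that the following holds. Let $\hat\alpha_b$ minimize*
$$J_b(\alpha_b)=\sum_i\alpha_{b,i}\bar v_{b,i}+H\big(\sqrt F+\sqrt{\beta'}\big)\Big(\sum_i\frac{\alpha_{b,i}^2}{m_i}\Big)^{1/2}$$
*over $\Delta_B$. With probability at least $1-\delta$, for all $b,i$, all $\Phi$ and all $w\in\Delta_B$,*
$$v_{b,i}\le\bar v_{b,i}\le384\Big[v_{b,i}+v_{b,i}^{1/3}r_{b,i}^{2/3}+r_{b,i}\big((\beta'/F)^{1/4}+(\beta'/F)^{1/2}\big)\Big],$$
$$|\theta_{\Phi,w}-\hat\theta_{\Phi,w,\hat\alpha}|\le\sum_bw_b\min_{\alpha_b}J_b(\alpha_b).$$

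*Proof:* See Appendix B. ∎

## IV. Comparison and Optimality Results

Consider a balanced network with $m_b=n_b=n\ge16F\kappa$, all discrepancies at most $v$, uniform $\alpha$ and fixed $\delta$. Here $\mathcal E$ does not depend on $w$. By Theorem 1 and Markov's inequality, with probability at least $1-2\delta$ the slack is at most a constant times
$$v+v^{1/3}r^{2/3}+\frac r{\sqrt B}+r\cdot\begin{cases}(FB)^{-1/4},&\Lambda=\{\text{uniform weights}\},\\[2pt] \big((\log B)/F\big)^{1/4},&\Lambda=\Delta_B,\ 2\le B\le e^F.\end{cases} \tag{8}$$

We compare (8) with three benchmarks, each in the worst case over strategy sets.

- **Local bound:** Each BS uses only its own sample. The slack is of order $r$.
- **Plug-in bound:** Estimated discrepancies are inserted in (2), together with their estimation error. The slack is of order $v+r$.
- **Oracle bound:** The value $v$ is given in advance. The slack is of order $v+r/\sqrt B$.

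The next theorem shows that the gap between (8) and the oracle bound is unavoidable.

**Theorem 2 (Lower bounds).** *Let each BS hold $m$ requests in total, let $\delta\le1/8$, and put $r_0=H\sqrt{F/m}$. In each case below there is a loss class such that every certificate has at least the stated slack, with probability at least $1/4$, on some network of the stated kind. Unless specified, $\Lambda$ is any nonempty set.*

*(a) Let $F$ be even and $m\ge F$. The class has dimension at most $F$, the BSs are identical, and the slack is at least $c\,r_0\big(B^{-1/2}+(FB)^{-1/4}\big)$. If $\Lambda=\Delta_B$ and $2\le B\le e^F$, the same statement holds with slack $c\,r_0((\log B)/F)^{1/4}$. Here $c>0$ is universal.*

*(b) Fix integers $d\ge1$ and $k\ge2$, and let $p$ be a sufficiently large prime. Let $J\ge1$ be an integer with $BJ\le p^{k/2-1}$, and let $F=Jp^{2d}+1$ and $m\ge Fp^d$. The class has dimension at most $F$, and for some $c_{d,k}>0$,*
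$$\max_{b,i}v_{b,i}\le r_0\,p^{-(6d+1)/4},\qquad\text{slack}\ge c_{d,k}\,r_0\,p^{-(2d+1)/4}.$$

*(c) Let $N\ge25B^2$ and $m\ge\log N$. The class has $N$ strategies, the BSs are identical, and the slack is at least $H\sqrt{(\log N)/(8m)}$.*

*Proof:* See Appendix C. ∎

Part (a) matches the last two terms of (8).

Part (b) shows that $v^{1/3}r^{2/3}$ cannot be replaced by $v^{1/3+\varepsilon}r^{2/3-\varepsilon}$ for any $\varepsilon>0$. Indeed, take $d$ with $(6d+1)\varepsilon>2/3$, and set $J=p^2$, $B=p^{2d+2}$ and $k=4d+10$. Every term of the modified bound (8) is then $o(r_0p^{-(2d+1)/4})$ as $p\to\infty$, which contradicts (b).

Part (c) explains why we assume a finite linear dimension, although (2) is stated for any bounded loss. Its slack has the order of the local bound for $N$ strategies. For general bounded losses, no certificate can therefore be guaranteed to gain from collaboration, even among identical BSs. In particular, $F$ cannot be replaced by the logarithm of the number of strategies.

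## V. Conclusion

For linear caching losses, the unknown discrepancies can be removed from the fair multi-task PAC bound without falling back to the local rate. The price is a term $v^{1/3}r^{2/3}$, whose exponent is optimal over strategy sets. Particular sets may admit better exponents, as in [9]–[12]. Our guarantees are statistical: we do not claim that (7) can be evaluated efficiently, and the audit combines data across BSs unless $\mathcal V$ consists of vertices. An audit with low computation and communication cost remains open.

## Appendix A: Proof of Theorem 1

We prove a statement about arbitrary centres.

**Proposition 1.** *Suppose $|z|^2\le F$, $|\phi|\le H$, $|\langle\phi,z\rangle|\le H$ and $n_b\ge16\kappa$. Let $c_b$ be fixed vectors with $\|\mu_b-c_b\|\le H$. With probability at least $1-\delta$, for every $w\in\mathcal V$ and every decomposition $\mu_b-c_b=x_b+e_b$,*
$$\rho\le\hat\Gamma(w)\le192\big[X+X^{1/3}r^{2/3}+\mathcal E+\mathcal P\big],$$
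*where $X=\sum_bw_b\|x_b\|$ and $\mathcal E$ is defined from these $e_b$ as in (3).*

Theorem 1 follows by conditioning on the training data. For the first term of the minimum, take $e_b$ as in (3) and $x_b=\sum_i\alpha_{b,i}(\mu_b-\mu_i)$, so that $X\le v$. For the second, take $e_b=0$. The first inequality in (4) is immediate from Definition 1. For fixed $\alpha$, independence and (1) give $\mathbb E|e_b|^2\le F\sum_i\alpha_{b,i}^2/m_i$.

We prove the proposition in five steps.

**Step 1: Second moments.** We use the matrix Chernoff bound [17]. If $X_1,\dots,X_n$ are independent $F\times F$ matrices with $0\preceq X_j\preceq RI$ and $\mathbb EX_j=I$, then $\sum_j X_j\succeq(n/2)I$ except with probability at most $Fe^{-n/(8R)}$.

Let $\Sigma_b=\mathbb E_{\mathcal D_b}zz^\top$ and $W=(\Sigma_b+\tau_bI)^{-1/2}$. Apply the bound to $X_j=W(z_jz_j^\top+\tau_bI)W$, with $R=1+F/\tau_b\le n_b/(8\kappa)$. It gives $\Sigma_b\preceq S_b$ except with probability $\delta/(4B)$. Also, $\mathbb P(N_b>2n_b)\le e^{-n_b/3}\le\delta/(4B)$.

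At a total cost of $\delta/2$, we may therefore condition on matrices $S_b\succeq\Sigma_b$ and analyse the algorithm with untruncated Poisson samples.

Since $\phi^\top S_b\phi\le4\tau_bH^2$, every $u\in K_b$ has $|u|\le a_b$. Write $K=\prod_bK_b$ and $Q(u)=\sum_b|u_b|^2/a_b$. Then $Q\le\sum_ba_b=1$ on $K$. Put
$$y_b=\sqrt{n_b}\,S_b^{-1/2}(\mu_b-c_b),\qquad \|y\|_K=\max_{u\in K}\langle u,y\rangle=\rho/s .$$

**Step 2: The Gaussian mean of $G_t$.** Fix $t$, and write $G=G_t=\sum_bG_b$ as in (6). The maximizer $u_b(x)$ in $G_b(x)$ is the projection of $a_bx$ onto $\lambda K_b$. It equals $\nabla G_b(x)$, it is $a_b$-Lipschitz, and it is odd. Hence $\mathbb Eu(g)=0$. Since $0\in\lambda K_b$, the projection inequality gives $a_b\langle x,u_b\rangle\ge|u_b|^2$. Therefore
$$0\le G_b(x)\le a_b|x|^2/2,\qquad|\nabla G_b|^2\le2a_bG_b. \tag{9}$$
Let $h=\mathbb EG(g)\le F/2$ and $\Psi=\mathbb EG(y+g)-h$. We claim that
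$$\rho\ge st\ \Longrightarrow\ \Psi\ge t^2/8. \tag{10}$$

To prove this, choose $u^*\in K$ with $\langle u^*,y\rangle\ge t$, and let $\varepsilon=t/(2\lambda)\le1/2$. The point $(1-\varepsilon)u(g)+(t/2)u^*$ lies in $\lambda K$. Insert it in the maximum defining $G(y+g)$ and take expectations. The cross terms vanish because $\mathbb Eu(g)=\mathbb Eg=0$, so
$$\begin{aligned}\mathbb EG(y+g)&\ge(1-\varepsilon)\mathbb E\langle u(g),g\rangle-\tfrac{(1-\varepsilon)^2}{2}\mathbb EQ(u(g))+\tfrac t2\langle u^*,y\rangle-\tfrac{t^2}8Q(u^*)\\&\ge(1-\varepsilon)h+3t^2/8 .\end{aligned}$$
Since $\varepsilon h\le tF/(4\lambda)\le t^2/4$, (10) follows.

In the other direction, let $y=x'+e'$ be the image of a decomposition under the maps $\sqrt{n_b}S_b^{-1/2}$. Then $\|x'\|_K=X/s$. As $S_b\succeq2\tau_bI$, we have $|e_b'|^2\le2H^2|e_b|^2/\sigma_b^2$, and so $\sum_ba_b|e_b'|^2\le2\mathcal E^2/s^2$. By (6) and the Lipschitz property of the gradient,
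$$G(y+g)\le\lambda\|x'\|_K+G(g)+\langle u(g),e'\rangle+\tfrac12\sum_ba_b|e_b'|^2 .$$
Thus $\Psi\le(t+F/t)X/s+\mathcal E^2/s^2$. Requiring each of the three terms to be at most $t^2/96$ gives
$$st\ge T:=\max\{96X,\ (96Xr^2)^{1/3},\ \sqrt{96}\,\mathcal E\}\ \Longrightarrow\ \Psi\le t^2/32. \tag{11}$$

**Step 3: Concentration.** Let $Z_b=G_b(y_b+g_b)$ and $\psi(\vartheta)=\log\mathbb Ee^{\vartheta Z_b}$, which is finite for $\vartheta<1/a_b$. Apply the Gaussian logarithmic Sobolev inequality $\mathrm{Ent}(f^2)\le2\mathbb E|\nabla f|^2$ [18] to $f=e^{\vartheta Z_b/2}$. With (9), it gives
$$\vartheta\psi'-\psi\le a_b\vartheta^2\psi',\qquad\text{that is,}\qquad(\psi/\vartheta)'\le a_b\psi' .$$
Integrating between $0$ and $\vartheta$ yields $\psi(\vartheta)\le\vartheta\,\mathbb EZ_b/(1-a_b\vartheta)$ for either sign of $\vartheta$.

By convexity and $\mathbb Eu_b(g_b)=0$, each difference $\mathbb EZ_b-\mathbb EG_b(g_b)$ is nonnegative. These differences sum to $\Psi$, so $\sum_ba_b\mathbb EZ_b\le F|a|^2/2+a_{\max}\Psi$. For $Z=\sum_bZ_b$ and $|\vartheta|\le1/(8a_{\max})$, independence gives
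$$\log\mathbb Ee^{\vartheta(Z-\mathbb EZ)}\le2\vartheta^2\sum_ba_b\mathbb EZ_b\le\vartheta^2F|a|^2+|\vartheta|\Psi/4 .$$

Take $\vartheta=\min\{1/(8a_{\max}),\ t^2/(128F|a|^2)\}$ and apply Chernoff's inequality.

- If $\Psi\ge t^2/8$, then $\mathbb P(Z<h+t^2/16)\le\mathbb P(Z-\mathbb EZ\le-\Psi/2)\le e^{-\vartheta t^2/64}$.
- If $\Psi\le t^2/32$, then $\mathbb P(Z\ge h+t^2/16)\le\mathbb P(Z-\mathbb EZ\ge t^2/32)\le e^{-\vartheta t^2/64}$.

We have $t_0=23[(F\beta|a|^2)^{1/4}+(\beta a_{\max})^{1/2}]$. Hence both bounds are at most $e^{-4^j\beta}$ when $t=t_j$.

**Step 4: Passing to the observed requests.** The following tool reflects the classical fact that Poisson and Gaussian chaos expansions share the same Fock space [16]. We include a direct proof.

**Lemma 1.** *Let $(\xi_j)$ be a Poisson process on $\mathbb R^D$ whose intensity $\nu$ is finite and boundedly supported. Put $\bar y=\int\xi\,d\nu$, and suppose $M=\int\xi\xi^\top d\nu\preceq I$. Then $\mathbb E(\mathcal Tf)^2\le\mathbb Ef(\bar y+g)^2$ for every bounded measurable $f$.*

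*Proof:* For $f_q(x)=e^{\langle q,x\rangle-|q|^2/2}$ we have $\mathcal Tf_q=\prod_j(1+\langle q,\xi_j\rangle)$. The identity $\mathbb E\prod_j(1+\chi(\xi_j))=\exp\int\chi\,d\nu$ gives
$$\mathbb E[\mathcal Tf_q\,\mathcal Tf_{q'}]=e^{\langle q+q',\bar y\rangle+q^\top Mq'},\qquad\text{whereas}\qquad\mathbb E[(f_qf_{q'})(\bar y+g)]=e^{\langle q+q',\bar y\rangle+\langle q,q'\rangle}.$$
The second kernel minus the first equals
$$e^{\langle q,\bar y\rangle}e^{\langle q',\bar y\rangle}e^{q^\top Mq'}\big(e^{q^\top(I-M)q'}-1\big),$$
which is positive semidefinite by the Schur product theorem. The lemma therefore holds on the span of the $f_q$.

This span is dense in $L^2(\gamma_0+\gamma_{\bar y})$, where $\gamma_x=\mathcal N(x,I)$, by uniqueness of Laplace transforms. For fixed points $\xi_j$, differentiating $\bar f(x)=\mathbb E[f(g)e^{\langle x,g\rangle-|x|^2/2}]$ shows that $\mathcal Tf$ is the $L^2(\gamma_0)$ inner product of $f$ with a polynomial. It is therefore continuous in $f$, and Fatou's lemma completes the proof. ∎

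The points in Algorithm 1 form such a process. Its mean vector is $\bar y=y+\bar c$, and $M$ is block diagonal with blocks $S_b^{-1/2}\Sigma_bS_b^{-1/2}\preceq I$. Since $\mathcal T1=1$, Markov's inequality gives
$$\mathbb P(\mathcal T\mathbf 1_A\ge\tfrac12)\le4\,\mathbb P(\bar y+g\in A),\qquad\mathbb P(\mathcal T\mathbf 1_A<\tfrac12)\le4\,\mathbb P(\bar y+g\notin A).$$

**Step 5: Conclusion.** Call a pair $(w,j)$ wrong if $\Psi\ge t_j^2/8$ and $j$ is not flagged, or if $\Psi\le t_j^2/32$ and $j$ is flagged. By Steps 3 and 4, some examined pair is wrong with probability at most
$$|\mathcal V|\sum_{j\ge0}4e^{-4^j\beta}\le8|\mathcal V|e^{-\beta}=\delta/2 .$$

Suppose no pair is wrong. If $\rho<st_0$, then $\rho\le\hat\Gamma(w)$ automatically. Otherwise, take the largest $j$ with $st_j\le\rho$. It is examined because $\rho\le H$, and it is flagged by (10). Hence $\hat\Gamma(w)\ge2st_j>\rho$.

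By (11), for any decomposition, no $j$ with $st_j\ge T$ is flagged. Thus $\hat\Gamma(w)\le\max\{23\mathcal P,2T\}$. This proves Proposition 1 and the theorem. ∎

## Appendix B: Proof of Corollary 1

For $b\ne i$, pair the audit requests of the two BSs and form the vectors $(z-z')/2$. They satisfy the assumptions of Proposition 1 for a single BS with centre $0$, and their mean has seminorm $v_{b,i}/2$. Apply the proposition with failure probability $\delta/(2B^2)$ and $e_b=0$, and set $\bar v_{b,i}=2\hat\Gamma$. A union bound gives the first claim except with probability $\delta/2$.

The weights $\hat\alpha$ depend only on the audit, so we may condition on them. With $e_b$ as in (3), (1) gives $\mathbb E\|e_b\|\le H(F\sum_i\hat\alpha_{b,i}^2/m_i)^{1/2}$. One training request at BS $i$ changes $\|e_b\|$ by at most $H\hat\alpha_{b,i}/m_i$. By McDiarmid's inequality [18], $\|e_b\|$ exceeds its mean by more than $H(\beta'\sum_i\hat\alpha_{b,i}^2/m_i)^{1/2}$ with probability at most $e^{-2\beta'}\le\delta/(2B)$.

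Outside these events, $\|\mu_b-c_b\|\le\sum_i\hat\alpha_{b,i}v_{b,i}+\|e_b\|\le J_b(\hat\alpha_b)$ for every $b$. Summing with weights $w_b$ finishes the proof. ∎

## Appendix C: Proof of Theorem 2

We use the method of two priors. Suppose two priors on networks give data laws at total variation distance at most $1/4$. Suppose also that $\sup_{\Phi,w}\theta_{\Phi,w}$ is always at most $\theta_0$ under the first prior and always at least $\theta_1$ under the second. Validity under the second prior forces $\sup U\ge\theta_1$ with probability at least $1-\delta-1/4$ under the first. Some network in the first prior therefore has slack at least $\theta_1-\theta_0$ with that probability. We also use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

**Part (a).** We use the perturbations of [19]. A request is a single tile, and the tiles are grouped in $F/2$ pairs. A vector $\zeta\in\{\pm1\}^{F/2}$ marks one tile in each pair. The strategy $\phi_\zeta$ caches the unmarked tiles, and a miss costs $H$. The distribution $\mathcal D_\zeta$ gives mass $(1+\gamma)/F$ to each marked tile and $(1-\gamma)/F$ to the others.

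Under $\mathcal D_\zeta$, the loss of $\phi_{\zeta'}$ is $H(1+\gamma)/2-H\gamma\,\mathrm d(\zeta,\zeta')$, where $\mathrm d$ is the fraction of differing coordinates. Under the uniform distribution every loss equals $H/2$. For uniformly random $\zeta$, the $m$ requests at one BS satisfy, relative to uniform requests,
$$1+\chi^2=\mathbb E\big(1+2\gamma^2\langle\zeta,\zeta'\rangle/F\big)^m\le e^{m^2\gamma^4/F}.$$

Let the first prior make all BSs uniform. We use two choices of second prior, each giving slack $H\gamma/2$.

- Perturb all BSs independently, with $m^2\gamma^4/F=1/(5B)$. Then $\chi^2\le e^{1/5}-1<1/4$.
- For $\Lambda=\Delta_B$, perturb one uniformly chosen BS, with $m^2\gamma^4/F=\log(1+B/4)$. Then $\chi^2\le(e^{m^2\gamma^4/F}-1)/B=1/4$.

The assumptions ensure $\gamma\le1$ in both cases. This gives the terms $(FB)^{-1/4}$ and $((\log B)/F)^{1/4}$.

For the term $B^{-1/2}$, give all BSs the same $\mathcal D_\zeta$, with $\zeta$ uniform and $\gamma=\frac1{20}\sqrt{F/(Bm)}$. Data laws that differ in one coordinate of $\zeta$ have Kullback–Leibler divergence at most $8Bm\gamma^2/F$. Their total variation distance is thus at most $0.1$. Every estimator therefore has $\mathbb E\,\mathrm d(\zeta,\hat\zeta)\ge0.45$, which implies $\mathbb P(\mathrm d(\zeta,\hat\zeta)\ge0.1)\ge3/8$.

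Fix $w\in\Lambda$, and let $\hat\zeta$ maximize $U((\phi_{\zeta'},\dots,\phi_{\zeta'}),w)$ over $\zeta'$. When $U$ is valid, this maximum is at least $H(1+\gamma)/2$, so the slack is at least $H\gamma\,\mathrm d(\zeta,\hat\zeta)$. It is therefore at least $H\gamma/10$ with probability at least $3/8-\delta\ge1/4$. Taking the larger of the lower bounds proves (a).

**Part (b).** We construct two families of sparse vectors that are nearly orthogonal to each other but hard to tell apart from samples. The building block is the family of polynomial graphs used in the designs of [20].

*The vectors.* For a type $\iota\in\{0,1\}$, a random graph is the subset of $\mathbb F_p^2$ given by the graph of $\iota x^k+P(x)$, where $P$ is a uniformly random polynomial of degree less than $k$. It has $p$ points and contains each point with probability $1/p$. Graphs of opposite types meet in at most $k$ points.

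A set of depth $0$ is a single point. A random set of depth $j$ and type $\iota$ is $\bigcup_{u\in S}\{u\}\times S_u$. Here $S$ is a random graph of type $\iota$, and the $S_u$ are independent sets of depth $j-1$ and type $\iota$.

A random vector $\zeta\in\mathbb R^{p^{2d}}$ of type $\iota$ has independent uniform signs on such a set of depth $d$, and zeros elsewhere. Then $|\zeta|^2=p^d$ and $\mathbb E\zeta\zeta^\top=p^{-d}I$. Vectors of opposite types always satisfy $|\langle\zeta,\zeta'\rangle|\le k^d$.

*An overlap estimate.* Let $\eta^4=3^{-d}/p$. Define $1+\chi_j$ as the mean of $(\cosh\eta^2)^{|S\cap S'|}$ for independent sets of depth $j$ and equal type. Define $1+\chi_j'$ in the same way for opposite types. Then $\chi_0=\chi_0'\le\eta^4$.

Two independent graphs of equal type agree at $i$ given abscissas with probability $p^{-\min(i,k)}$. For opposite types this probability is $p^{-i}$ if $i\le k$, and $0$ otherwise. With $q(x)=\sum_{i=1}^k\binom pi p^{-i}x^i$, the binomial expansion gives
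$$\chi_j'=q(\chi_{j-1}'),\qquad\chi_j=q(\chi_{j-1})+p^{-k}\sum_{i>k}\binom pi\chi_{j-1}^i .$$

For $0\le x\le1/p$, we have $q(x)\le2x$ and $0\le q'(x)\le2$. In the same range,
$$p^{-k}\sum_{i>k}\binom pi x^i\le p^{-k}\cdot px\le\min\{x,p^{-k}\}.$$
Induction gives $\chi_j'\le\chi_j\le3^j\eta^4\le1/p$ for $j\le d$, together with $\chi_j-\chi_j'\le2(\chi_{j-1}-\chi_{j-1}')+p^{-k}$. Hence $\chi_d-\chi_d'\le2^dp^{-k}$.

Let $D_i=|\mathbb E_0\zeta^{\otimes i}-\mathbb E_1\zeta^{\otimes i}|^2\ge0$, where the subscript denotes the type. Averaging $e^{\eta^2\langle\zeta,\zeta'\rangle}$ over the signs gives $(\cosh\eta^2)^{|S\cap S'|}$. Expanding the exponential therefore shows that
$$\sum_{i\ge0}\frac{\eta^{2i}}{i!}D_i=2(\chi_d-\chi_d')\le2^{d+1}p^{-k}. \tag{12}$$

*The learning problem.* Take $J$ blocks of $p^{2d}$ coordinates. Under a base law $P_0$, a request $z$ is a random vector of type $0$ in a uniformly chosen block, and is zero elsewhere. The request space is the support of $P_0$. A strategy $\phi$ has a vector of type $1$ in every block, and
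$$\ell(\phi,z)=\frac H2\Big(1+\frac{\langle\phi,z\rangle}{k^d}\Big)\in[0,H].$$
This class has dimension at most $F$.

Put $\gamma=\eta\sqrt{Jp^d/m}$, so that $\gamma p^d\le1$. For $\omega$ with a vector of either type in each block, let $P_\omega$ have density $1+\gamma\langle\omega,z\rangle$ with respect to $P_0$. Its mean is $\gamma\omega/(Jp^d)$.

Under prior $\iota$, every BS has its own $\omega$, and all blocks at all BSs are independent of type $\iota$. Under prior $0$, every expected loss is within $H\gamma p^{-d}/2$ of $H/2$. Consequently
$$v_{b,i}\le H\gamma p^{-d}\le r_0p^{-(6d+1)/4}.$$
Under prior $1$, each BS has a strategy, namely $\phi=\omega$, with expected loss $H/2+H\gamma k^{-d}/2$. For $p\ge2k$ we obtain
$$\theta_1-\theta_0\ge H\gamma k^{-d}/4\ge c_{d,k}\,r_0\,p^{-(2d+1)/4}.$$

*Total variation.* Change the type of one block at one BS at a time, in $BJ$ steps. The block labels of the requests are uniform for every $\omega$. Given the labels, different blocks are independent, and the requests in a block depend only on that block of $\omega$. The distance in one step is thus unchanged if all other blocks of $\omega$ are set to zero.

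In that case, the likelihood ratios of $m$ requests for $\zeta$ and $\zeta'$ have inner product $(1+\eta^2\langle\zeta,\zeta'\rangle/m)^m$ in $L^2(P_0^{\otimes m})$. The two mixtures therefore have squared $L^2$ distance
$$\sum_i\binom mi\Big(\frac{\eta^2}m\Big)^iD_i\le2^{d+1}p^{-k},$$
by (12). Summing over the steps, the total variation distance is at most $BJ\,2^{d/2}p^{-k/2}\le2^{d/2}/p$. This is at most $1/4$ for large $p$, which proves (b).

**Part (c).** Let $z\in\{\pm1\}^N$, and let strategy $j$ have loss $H(1+z_j)/2$. The first prior makes all BSs uniform. In the second, BS $b$ has density $1+\gamma z_{j_b}$, where the $j_b$ are independent and uniform and $\gamma^2=(\log N)/(2m)$. Then
$$1+\chi^2\le\big(1+e^{m\gamma^2}/N\big)^B\le e^{B/\sqrt N}\le e^{1/5},$$
and $\theta_1-\theta_0=H\gamma/2$. This proves (c). ∎
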